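# On the Order Needed for Hunter-Type Inequalities to Improve the Error Exponent of the Tangential-Sphere Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improved tangential-sphere bound (ITSB) and the added-hyper-plane (AHP) bound refine the tangential-sphere bound (TSB) by Hunter's second-order inequality. Twitto and Sason showed that the three bounds have the same error exponent. This paper determines how far the order of a Hunter-type (chain-rule) inequality must be raised before the exponent can change. For all binary linear codes of length $n$ and dimension at least two, on the AWGN channel at a fixed SNR, the ITSB of order $e^{o(n)}$ and the AHP bound of order $o(n)$ have the exponent of the TSB, even when optimized with full knowledge of the code. Neither range can be enlarged: for every $\varepsilon>0$, the respective orders $e^{\varepsilon n}$ and $\varepsilon n$ improve the exponent for random linear codes at a suitable rate and SNR. If the minimum distance is linear in $n$, the ratio of the ITSB to the TSB tends to one exponentially fast, up to a small exponential order. For random linear codes, in an interval of SNR values above the TSB threshold, the critical order of the ITSB is given by a single-letter formula.

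## 1 Introduction

The union bound on the maximum-likelihood (ML) decoding error probability counts a received vector once for every competing codeword that beats the transmitted one. Poltyrev's tangential-sphere bound (TSB) [16] limits this overcounting by using the union bound only inside a circular cone around the transmitted signal. Divsalar [7] expressed its error exponent in terms of the distance spectrum. For random codes, this exponent can fall below the random coding exponent, which some other bounds attain; see the survey [17].

The overcounting that remains inside the cone can be reduced with Bonferroni-type inequalities. Hunter's second-order inequality [9] leads to the added-hyper-plane (AHP) bound of Yousefi and Khandani [20] and to the improved tangential-sphere bound (ITSB) of Mehrabian and Yousefi [14]. Twitto and Sason [19] showed that both have the error exponent of the TSB.

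Their theorem concerns two particular second-order bounds, each loosened so that it depends only on the distance spectrum. It leaves open whether higher orders, or finer knowledge of the code, would help. Ma, Liu and Zhuang [13] later derived second- and third-order bounds from finer geometrical spectra, and suggested combining them with regions such as the cone. Lower bounds on the error probability [2, 5] exclude a better exponent where the union bound is already exponentially tight. They cannot settle the question where the TSB is loose.

We answer this question for Hunter-type inequalities of every order, with the ordering of the error events and the choice of intersections fully optimized. At a fixed SNR, and for linear codes of dimension at least two, the results are as follows.

- The ITSB of subexponential order and the AHP bound of sublinear order have the exponent of the TSB. For codes of linear minimum distance, the relative gain of the ITSB is exponentially small up to a small exponential order. In the setting of [19] (order two, arbitrary ensembles), the gain is at most a constant factor (Theorem 1).
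- For every $\varepsilon>0$, the AHP bound of order $\varepsilon n$ improves the exponent for some high-rate random linear codes (Theorem 2).
- For random linear codes of any rate, in an interval of SNR values, the ITSB has a sharp critical order $e^{\kappa^*n}$, which we compute. The constant $\kappa^*$ is positive and tends to zero with the rate (Theorem 3).

The main idea is that two pairwise error events can be strongly dependent only if one codeword almost contains the other. By linearity, the larger word is then a sum of two almost disjoint codewords, and such sums contribute very little to the TSB. This is a quantitative counterpart of the fact, used by Agrell [1], that a sum of disjoint codewords is not a Voronoi neighbor of zero.

Section 2 defines the bounds. Section 3 proves the main theorem and states the two sharpness results, and Section 4 concludes the paper. The Appendix proves the sharpness results.

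## 2 Preliminaries

### 2.1 Assumptions

A binary linear code $\mathcal C$ of length $n\ge8$ and dimension at least two is used with antipodal signaling and ML decoding on the AWGN channel. Its distance spectrum is $\{A_h\}$ and its minimum distance is $d$. Put $c=E_{\rm s}/N_0>0$ and $\mu=\sqrt{2c}$. By symmetry, we may take the received vector to be $\mathbf y=\mu\mathbf 1+\mathbf z$, where $\mathbf z$ is standard Gaussian. Entropies are in nats.

Binary words are identified with their supports. For a nonzero word $x$, let $\mathbf y(x)=\sum_{i\in x}y_i$ and $E_x=\{\mathbf y(x)\le0\}$. The error probability $P_{\rm e}$ is the probability of the union of the events $E_x$ over the nonzero codewords. Hence
$$P_{\rm e}\ge Q(\sqrt{2cd})\ge\frac{e^{-cd}}{\sqrt{2\pi}\,(1+\sqrt{2cd})}.\tag{1}$$
Also $d\le2n/3$, since the nonzero words of a two-dimensional subcode have total weight at most $2n$.

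### 2.2 Tangential-Sphere Bound

Let $y_\parallel=\langle\mathbf y,\mathbf 1\rangle/\sqrt n$, and let $\mathbf y_\perp$ be the projection of $\mathbf y$ on $\mathbf 1^\perp$. Put $\tau=y_\parallel/\|\mathbf y_\perp\|$. The cones of the TSB are the sets $\{\tau>t_0\}$ with $t_0\ge0$. The direction $\mathbf U=\mathbf y_\perp/\|\mathbf y_\perp\|$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $(y_\parallel,\|\mathbf y_\perp\|)$. We write $P_t$ for probability given $\tau=t>0$.

Fix a word $x$ of weight $0<h<n$, and put $\Delta_h=\sqrt{h/(n-h)}$. Let $V$ be the component of $\mathbf U$ along the unit vector $(\Delta_h\mathbf 1_{x^{\rm c}}-\Delta_h^{-1}\mathbf 1_x)/\sqrt n$. Under $P_t$,
$$\hat{\mathbf y}\triangleq\frac{\sqrt n\,\mathbf y}{\|\mathbf y_\perp\|}=\Big(t-\frac V{\Delta_h}\Big)\mathbf 1_x+(t+V\Delta_h)\mathbf 1_{x^{\rm c}}+\sqrt{n(1-V^2)}\,\mathbf W,\tag{2}$$
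where $\mathbf W$ is independent of $V$ and uniform on the unit sphere of $\{\mathbf 1,\mathbf 1_x\}^\perp$. Thus $E_x=\{V\ge t\Delta_h\}$. Denote its probability by $p_h(t)$, and note that $p_n(t)=0$. Define
$$N(t)=\sum_{h\ge1}A_hp_h(t),\qquad \mathcal B[f]=\Pr(\tau\le0)+\mathbb E\big[\min\{1,f(\tau)\};\ \tau>0\big].$$
For a given cone, the TSB equals $\Pr(\tau\le t_0)+\mathbb E[N(\tau);\tau>t_0]$. Since $N$ is non-increasing, the best cone gives
$$\mathrm{TSB}=\mathcal B[N].\tag{3}$$
This way of writing an optimized bound follows Ma, Liu and Bai [12]. For an ensemble, the usual TSB is $\mathcal B[\bar N]$, where $\bar N$ is formed from the average spectrum $\{\bar A_h\}$.

### 2.3 Improved Tangential-Sphere Bound of Higher Order

Order a set of nonzero words, and give each word $x$ a *list* $J_x$ of at most $K$ earlier words. The chain rule gives
$$P_t\Big(\bigcup_xE_x\Big)\le\sum_xP_t\Big(E_x\cap\bigcap_{x'\in J_x}E_{x'}^{\rm c}\Big).\tag{4}$$
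We call (4) a *Hunter-type inequality of order $K+1$*, and call its summand the *term* of $x$. The case $K=1$ is Hunter's inequality. Larger $K$ covers the bounds of Hoover [8], cherry trees [4], multitrees [3], and the third-order bound of [13].

Let $N_K(t)$ be the minimum of the right side of (4), for the nonzero codewords, over all orderings and lists. Define
$$\mathrm{ITSB}_K=\mathcal B[N_K].$$
This is the best bound obtainable from (4) and a cone, even if the lists depend on the whole code and on $(y_\parallel,\|\mathbf y_\perp\|)$.

### 2.4 Added-Hyper-Plane Bound of Higher Order

As in [20], extend the code by all words of one weight $w\ge1$. Let $N_{K,w}(t)$ be the minimum of the right side of (4) for the extended code, and define
$$\mathrm{AHP}_K=\mathcal B\big[\min_wN_{K,w}\big].$$
The choice $w=n$ costs nothing, so
$$P_{\rm e}\le\mathrm{AHP}_K\le\mathrm{ITSB}_K\le\mathrm{TSB}\le1.\tag{5}$$
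The bounds of [14] and [20] come from particular lists with $K=1$, followed by further loosening. They are therefore at least $\mathrm{ITSB}_1$ and $\mathrm{AHP}_1$, respectively.

## 3 The Error Exponents of the Higher-Order ITSB and AHP Bounds

In this section,
$$t_1=\frac{\min\{1,\mu\}}{10},\qquad\gamma=\frac{t_1^2}{64}=\frac{\min\{1,2c\}}{6400},\qquad\epsilon_d=e^{-\gamma d^3/n^2}.$$
We begin with an estimate for spherical caps.

**Lemma 1.** Let $V$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^k$, $k\ge3$. The ratio $\Pr(V\ge v)/(1-v^2)^{(k-1)/2}$ is non-increasing on $[0,1)$ and lies in $[\frac1{2k},\frac12]$. In particular,
$$\frac1{2n}(1-t^2\Delta_h^2)_+^{\frac{n-2}2}\le p_h(t)\le\frac12(1-t^2\Delta_h^2)_+^{\frac{n-2}2}.\tag{6}$$

*Proof.* The density of $V$ is $C_k(1-u^2)^{(k-3)/2}$, where $\frac12\le C_k\le\sqrt{k/(2\pi)}$. After the substitution $u^2=v^2+(1-v^2)z^2$, the ratio becomes
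$$C_k\int_0^1(1-z^2)^{\frac{k-3}2}\frac{z\,dz}{\sqrt{z^2+v^2(1-z^2)}}.$$
It decreases from $1/2$ at $v=0$ to $C_k/(k-1)$ at $v=1$. □

The next lemma describes the other error events once one of them is known to occur.

**Lemma 2.** Let $t\ge t_1$, and let $x$ be a nonzero word of weight $h$ with $p_h(t)>0$.

(a) For every nonzero word $x'$, $\;P_t(E_{x'}\mid E_x)\le2\exp(-4\gamma|x'\setminus x|^2/|x'|)$.

(b) For every nonzero word $x'\ne x$, $\;P_t(E^{\rm c}_{x'}\mid E_x)\ge t_1^2/5$.

(c) There is $\beta\in(0,1)$, depending only on $c$, with the following property. If $J$ consists of at most $K$ words, all different from $x$ and of weight at least $h$, then
$$P_t\Big(\bigcap_{x'\in J}E^{\rm c}_{x'}\,\Big|\,E_x\Big)\ge\beta^{K+1}-e^{-n/10}.$$

*Proof.* All probabilities are conditioned on $\tau=t$ and on $E_x$. Put $v_0=t\Delta_h$ and $D=-\hat{\mathbf y}(x)=h(V-v_0)/\Delta_h\ge0$. Then $V^2-v_0^2\ge2v_0(V-v_0)\ge2tD/n$. By Lemma 1, for $v_0\le v<1$,
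$$\Pr(V\ge v)\le\Big(\frac{1-v^2}{1-v_0^2}\Big)^{\frac{n-2}2}.$$
The fraction is at most $e^{-(v^2-v_0^2)}$, and its reciprocal equals $1+(v^2-v_0^2)/(1-v^2)$. These two facts give, respectively,
$$\Pr(D\ge u)\le e^{-tu/2},\qquad\Pr\Big(D>\tfrac13\sqrt{1-V^2}\Big)\le\Big(1+\frac{2t}{3n}\Big)^{-\frac{n-2}2}\le\frac4{4+t}.\tag{7}$$
Let $a=|x'\cap x|$ and $b=|x'\setminus x|$. By (2),
$$\hat{\mathbf y}(x')\ge-D+bt+\sigma\sqrt{n(1-V^2)}\,W_{x'},\qquad\sigma^2=\frac{a(h-a)}h+\frac{b(n-h-b)}{n-h},\tag{8}$$
where $W_{x'}$ is the component of $\mathbf W$ along a unit vector determined by $x'$.

(a) Assume $b\ge1$. Since $\sigma^2\le|x'|$, the event $E_{x'}$ requires $D\ge bt/2$ or $W_{x'}\le-bt/(2\sqrt{n|x'|})$. By (7), and by Lemma 1 with $k=n-2$, each has probability at most $\exp(-t^2b^2/(16|x'|))$.

(b) If $b\ge1$, then $D<t$ and $W_{x'}\ge0$ together exclude $E_{x'}$. This has probability at least $(1-e^{-t^2/2})/2$. If $b=0$, then $0<a<h$, so $\sigma^2\ge1/2$. Now $D\le\frac13\sqrt{1-V^2}$ and $\sqrt n\,W_{x'}>1/2$ together exclude $E_{x'}$. The density of $\sqrt n\,W_{x'}$ is at most $1/\sqrt{2\pi}$, so this has probability at least $0.3\,t/(4+t)$. Both bounds are at least $t_1^2/5$.

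(c) For $x'\in J$ we have $b\ge\max\{1,h-a\}$, so $\sigma^2\le2b$. By (8), none of the events $E_{x'}$ occurs if $D\le t/2$ and $\sqrt n\,|W_{x'}|<t/3$ for all $x'\in J$.

Write $\mathbf W=\mathbf G/\|\mathbf G\|$, with $\mathbf G$ standard Gaussian in dimension $n-2$. Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence the relevant components of $\mathbf G$ are all smaller than $t_1/6$ in absolute value with probability at least $(1-2Q(t_1/6))^K$. The Chernoff bound gives $\Pr(\|\mathbf G\|<\sqrt n/2)\le e^{-n/10}$. Since $D$ and $\mathbf W$ are independent, the claim holds with $\beta=\min\{1-2Q(t_1/6),\,1-e^{-t_1^2/4}\}$. □

Small values of $\tau$ are negligible for every code.

**Lemma 3.** $\Pr(\tau\le t_1)\le9e^{-cn/10}P_{\rm e}\le9\epsilon_dP_{\rm e}$.

*Proof.* The function $y_\parallel-t_1\|\mathbf y_\perp\|$ is $\sqrt{1+t_1^2}$-Lipschitz in $\mathbf z$, and its mean is at least $\sqrt n(\mu-t_1)$. Gaussian concentration [10] gives
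$$\Pr(\tau\le t_1)\le\exp\Big(-\frac{n(\mu-t_1)^2}{2(1+t_1^2)}\Big)\le e^{-4cn/5}.$$
Combine this with (1), with $d\le2n/3$, and with the inequality $\sqrt{2\pi}(1+\sqrt{4u/3})e^{-u/30}\le9$ for $u\ge0$. □

We now use linearity. Call a nonzero codeword $x$ *reducible* if $x=x'+x''$ for nonzero codewords satisfying
$$|x'\cap x''|\le\frac{|x'|\,|x''|}{2n},\tag{9}$$
and *irreducible* otherwise.

**Lemma 4.** Let $t\ge t_1$.

(a) Let $x$ be irreducible, and let $T\subseteq x$ be a nonzero word with $P_t(E_T)>0$. Then $P_t(E_{x'}\mid E_T)\le2\epsilon_d$ for every nonzero codeword $x'\ne x$.

(b) $\displaystyle\sum_{x\text{ irreducible}}P_t(E_x)\ge(1-n^2\epsilon_d)\min\{1,N(t)\}$.

*Proof.* (a) The word $x''=x+x'$ is a nonzero codeword, and (9) fails. Thus $|x'\setminus T|\ge|x'\setminus x|=|x'\cap x''|>|x'|d/(2n)$. It follows that $|x'\setminus T|^2/|x'|\ge d^3/(4n^2)$, and Lemma 2(a) applies.

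(b) Let $x$ be reducible, of weight $h$, with $p_h(t)>0$. Let $i$ and $j$ be the weights of the two words in (9). Then $0<n-h\le(n-i)(n-j)/n$. Since $1+\Delta_h^2=n/(n-h)$, this says that $1+\Delta_h^2\ge(1+\Delta_i^2)(1+\Delta_j^2)$. Hence $i,j<h$ and $\Delta_h^2\ge\Delta_i^2+\Delta_j^2+d^2/n^2$. Therefore
$$1-t^2\Delta_h^2\le(1-t^2\Delta_i^2)(1-t^2\Delta_j^2)\,e^{-t^2d^2/n^2},$$
and (6) gives
$$p_h\le2n^2e^{-t^2d^2/(4n)}p_ip_j\le2n^2\epsilon_d\,p_ip_j.\tag{10}$$

Put $S_h=\sum_{1\le l\le h}A_lp_l(t)$. Let $h_0$ be the first $h$ with $S_h\ge1$, or $n$ if there is none. Then $S_{h_0-1}\le\min\{1,N(t)\}\le S_{h_0}$. The unordered pair $\{x',x''\}$ determines $x$. So by (10), the reducible words contribute at most $n^2\epsilon_dS_{h_0-1}^2\le n^2\epsilon_d\min\{1,N(t)\}$ to $S_{h_0}$. □

We can now prove the main result.

**Theorem 1. (The TSB exponent persists for the ITSB of subexponential order and the AHP bound of sublinear order)** Under the assumptions of Section 2.1, the following hold for every $K\ge1$.

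(a) The ITSB satisfies
$$\Big(1-2(K+n^2)e^{-\gamma d^3/n^2}\Big)\mathrm{TSB}\le\mathrm{ITSB}_K\le\mathrm{TSB}.\tag{11}$$

(b) There is a constant $\Lambda$, depending only on $c$, such that whatever the minimum distance,
$$0\le\ln\frac{\mathrm{TSB}}{\mathrm{ITSB}_K}\le\Lambda n^{2/3}(\ln K+\ln n)^{1/3},\qquad0\le\ln\frac{\mathrm{TSB}}{\mathrm{AHP}_K}\le\Lambda n^{2/3}(K+\ln n)^{1/3}.\tag{12}$$
Hence, at fixed $c$ and along any sequence of codes, $\mathrm{ITSB}_K$ with $K=e^{o(n)}$ and $\mathrm{AHP}_K$ with $K=o(n)$ have the error exponent of the TSB.

(c) Consider any ensemble of such codes, and one cone common to all of them. Inside the cone, apply to each code any inequality (4) with $K=1$, after adding an arbitrary set of binary words. The ensemble average of the resulting bound is at least $\gamma\,\mathcal B[\bar N]$.

*Proof.* (a) Assume $2(K+n^2)\epsilon_d<1$, and let $t\ge t_1$. By Lemma 4(a) with $T=x$, the term of an irreducible word $x$ is at least $(1-2K\epsilon_d)P_t(E_x)$, whatever its list. All other terms are nonnegative. Lemma 4(b) then gives
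$$\min\{1,N_K(t)\}\ge\big(1-(2K+n^2)\epsilon_d\big)\min\{1,N(t)\}.$$
By Lemma 3, the range $\tau<t_1$ contributes at most $9\epsilon_d\,\mathrm{TSB}$. This proves (11).

(b) By (1) and (5), both logarithms in (12) are $O(d)$. Implied constants depend only on $c$. If $\gamma d^3/n^2\ge\ln(4(K+n^2))$, then (11) gives $\mathrm{TSB}\le2\,\mathrm{ITSB}_K$. Otherwise $d=O(n^{2/3}(\ln K+\ln n)^{1/3})$. This proves the first bound.

For the second, choose $\Lambda_1\ge1$, depending only on $c$, such that
$$\gamma d^3/n^2\ge\Lambda_1(K+\ln n)\tag{13}$$
implies $n^2\epsilon_d\le1/2$ and $(2K+1)\epsilon_d\le\beta^{K+1}/2$. If (13) fails, the estimate $O(d)$ suffices. So assume (13), and fix $t\ge t_1$ with $N(t)>0$, a weight $w$, and lists for the extended code.

By Lemma 4(b), there is a weight $h$ whose family $\mathcal G$ of irreducible codewords satisfies $|\mathcal G|p_h\ge\min\{1,N(t)\}/(2n)$. Put $j=\min\{h,w\}$, and let $\partial\mathcal G$ be the family of $j$-subsets of members of $\mathcal G$. All these subsets belong to the extended code. Since $\Delta_j^2\le(j/h)\Delta_h^2$, the inequality $(1-u)^{j/h}\le1-uj/h$ and (6) give
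$$p_j\ge p_h^{j/h}/(2n).$$

Let $T\in\partial\mathcal G$, with $T\subseteq x\in\mathcal G$. A word in $J_T$ of weight less than $j$ is a codeword different from $x$, so Lemma 4(a) applies to it. Lemma 2(c) applies to the rest of $J_T$. As $e^{-n/10}\le\epsilon_d$, the term of $T$ is at least
$$\big(\beta^{K+1}-(2K+1)\epsilon_d\big)p_j\ge\tfrac12\beta^{K+1}p_j.$$

Lovász's form of the Kruskal–Katona theorem [11, Problem 13.31] states that if $|\mathcal G|=\binom uh$ for a real $u\ge h$, then $|\partial\mathcal G|\ge\binom uj$. The number $\binom uj^{1/j}$ is the geometric mean of the first $j$ members of the decreasing sequence $(u-i+1)/i$. Hence $|\partial\mathcal G|\ge|\mathcal G|^{j/h}$. Summing the terms of $\partial\mathcal G$ gives
$$N_{K,w}(t)\ge\frac{\beta^{K+1}}{4n}\big(|\mathcal G|p_h\big)^{j/h}\ge\frac{\beta^{K+1}}{8n^2}\min\{1,N(t)\}.$$
By Lemma 3 and (5), $\mathrm{TSB}\le(8n^2\beta^{-K-1}+9)\,\mathrm{AHP}_K$. The logarithm of this factor is $O(K+\ln n)$, and (13) implies $K+\ln n\le n$. The second bound in (12) follows.

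(c) Let $\bar B$ be the averaged bound. Given $\tau=t\ge t_1$, its value is $1$ outside the cone. Inside the cone it is at least $(t_1^2/5)\bar N(t)$, by Lemma 2(b). Also, $\bar B$ is at least the average of $P_{\rm e}$. Lemma 3 therefore gives $\mathcal B[\bar N]\le(5/t_1^2+9)\bar B\le\bar B/\gamma$. □

**Remark 1.** Part (c) is the setting of [19, Theorem 1], and it replaces the subexponential factor allowed there by a constant. Part (a) says more for good codes. If $d\ge\delta n$ and $K\le e^{\kappa n}$ with $0\le\kappa<\gamma\delta^3$, then $\mathrm{ITSB}_K/\mathrm{TSB}\to1$ exponentially fast. For polynomial $K$, the ratio tends to one whenever $d^3/(n^2\ln n)\to\infty$.

**Corollary 1.** Suppose that a sequence of ensembles satisfies $\mathbb E[A_h^2]\le e^{o(n)}(\bar A_h+\bar A_h^2)$, uniformly in $h$. Then the averages of $\mathrm{ITSB}_K$ for $K=e^{o(n)}$, and of $\mathrm{AHP}_K$ for $K=o(n)$, have the exponent of $\mathcal B[\bar N]$.

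*Proof.* The bounds (12) are uniform over codes, so it suffices to treat the average of $\mathrm{TSB}$. By Jensen's inequality, this is at most $\mathcal B[\bar N]$. For $\xi=A_hp_h(t)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min\{1,\xi\}\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi+\mathbb E\xi^2}\ge e^{-o(n)}\min\{1,\mathbb E\xi\}.$$
For each $t$, choose $h$ with $\mathbb E\xi\ge\bar N(t)/n$. □

It remains to show that the two ranges of $K$ cannot be enlarged. The *random linear code of rate* $R\in(0,1)$ is the kernel of a uniform binary matrix with $\lceil n(1-R)\rceil$ rows and $n$ columns. Put
$$s=(1-R)\ln2,\qquad r(\delta)=H(\delta)-s,$$
where $H(\delta)$ is the binary entropy function. "With high probability" means with probability tending to one over the choice of the code.

**Theorem 2. (Linear order suffices for the AHP bound)** Fix $\varepsilon>0$. For every sufficiently large $c$, and for the rate defined by $s=0.9e^{-c}$, there is $\eta>0$ such that the random linear code satisfies, with high probability,
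$$\mathrm{TSB}=1-o(1)\qquad\text{and}\qquad\mathrm{AHP}_{\lfloor\varepsilon n\rfloor}\le e^{-\eta n}.$$

*Proof.* See Appendix A.1. □

For the ITSB we locate the critical order exactly. Let $\delta_0<1/2$ be the zero of $r$, and put $\mathcal I=[\delta_0,1-\delta_0]$. The threshold of the TSB [7] is
$$c^*=\max_{\delta\in\mathcal I}\big(1-e^{-2r(\delta)}\big)\frac{1-\delta}{2\delta}.$$
Appendix A.2 shows that the maximizer $\delta^*$ is unique, and that $c^\circ\triangleq\ln\frac{1-\delta^*}{\delta^*}$ exceeds $c^*$. For $c>c^*$, put
$$\lambda=\max\{c,c^\circ\},\qquad\hat\delta=\max\Big\{\delta_0,\frac1{1+e^\lambda}\Big\}.$$
Let $X$ be Bernoulli$(\hat\delta)$, and let $Y=\sqrt{2\lambda}\,(1-X)+Z$, where $Z$ is an independent standard Gaussian. Define
$$\kappa^*=\inf\big\{I(X';Y\mid X):\ \mathbb E[X'Y]\le0,\ \ H(X'\mid X,Y)\ge s\big\}.\tag{14}$$
The infimum is over $\{0,1\}$-valued $X'$ jointly distributed with $(X,Y)$, and $\inf\emptyset=\infty$.

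**Theorem 3. (The critical order of the ITSB for random linear codes)** Fix $R\in(0,1)$, $c>c^*$ and $\kappa>0$, and let $K=\lfloor e^{\kappa n}\rfloor$.

(a) If $\kappa<\kappa^*$, then for some $\eta>0$, with high probability, $\mathrm{ITSB}_K\ge(1-e^{-\eta n})\,\mathrm{TSB}$.

(b) Suppose that some $X'$ satisfies $\mathbb E[X'Y]\le0$ and $H(X'\mid X,Y)>s$. If $\kappa>\kappa^*$, then for some $\eta>0$, with high probability, $\mathrm{ITSB}_K\le e^{-\eta n}\,\mathrm{TSB}$.

(c) For $c^*<c\le c^\circ$, the supposition in (b) holds, $\kappa^*$ does not depend on $c$, and $0<\kappa^*<R\ln2$.

*Proof.* See Appendices A.2 and A.3. □

**Corollary 2.** For no $\varepsilon>0$ can the ranges $K=e^{o(n)}$ and $K=o(n)$ in Theorem 1(b) be replaced by $K\le e^{\varepsilon n}$ and $K\le\varepsilon n$, respectively.

*Proof.* For the ITSB, use Theorem 3 with $R\ln2<\varepsilon$ and $c=c^\circ$. For the AHP bound, use Theorem 2. □

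## 4 Summary and Conclusions

The equality of exponents found by Twitto and Sason persists far beyond order two, and it survives full knowledge of the code. The two refinements of the TSB nevertheless separate at higher orders. When the lists contain only codewords, an exponential order is needed to change the exponent. When all words of one weight are added, a linear order is needed. Both scales are attained by random linear codes.

These results concern inequalities of the form (4). They do not cover arbitrary signed combinations of intersection probabilities. Some restriction is necessary, since a union of half-spaces in $\mathbb R^n$ has an exact inclusion–exclusion formula with intersections of at most $n+1$ events [15]. We have not optimized the constants, and the rates used in Theorem 2 are extremely close to one.

## Appendix

Each nonzero word belongs to the random linear code with probability $\pi_n\in(\frac12e^{-ns},e^{-ns}]$. These events are independent for linearly independent words. The inequalities of Markov and Chebyshev show that, with high probability,
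$$A_h\le n^2\pi_n\binom nh\ \text{ for all }h\ge1,\qquad A_{\lfloor\delta n\rfloor}\ge e^{nr(\delta)-o(n)}\ \text{ for any fixed }\delta\text{ with }r(\delta)>0.\tag{A.1}$$
In particular, all nonzero relative weights are within $o(1)$ of $\mathcal I$. By (6), the exponent of $p_{\delta n}(t)$ is
$$F_t(\delta)=-\tfrac12\ln\Big(1-\frac{t^2\delta}{1-\delta}\Big)_+\in[0,\infty].$$

### A.1 Proof of Theorem 2

For $\delta=e^{-c}$ and $c\to\infty$, we have $H(\delta)-F_\mu(\delta)=(1+o(1))e^{-c}>s$. Thus, for large $c$, there is $t>\mu$ with $F_t(\delta)<r(\delta)$. By (A.1), $N(t)\ge1$ with high probability. Since $\tau\to\mu$ in probability, $\mathrm{TSB}\ge\Pr(\tau\le t)\to1$.

For the AHP bound we may assume $\varepsilon\le12^{-100}$. We exhibit lists for which the unconditional version of the sum in (4) has exponentially small mean. This suffices, by Markov's inequality and $\Pr(\tau\le0)\le e^{-cn}$.

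Put $w=\lceil ne^{-c}/2\rceil$ and $g=\lfloor\varepsilon e^c\rfloor$. Fix a set $B$ of $\lfloor\varepsilon n\rfloor$ coordinates. For large $c$, and then large $n$, both $(g+1)w$ and $n/w+2w$ are at most $|B|$. Since $(en/h)^he^{-ch}$ increases for $h\le ne^{-c}$,
$$\binom nhe^{-ch}\le(2e)^w,\qquad1\le h\le w.\tag{A.2}$$
Place the words $T$ of weight $w$ first, in decreasing order of $|T\cap B|$.

*Codewords of weight below $w$.* Give these empty lists. By (A.2), their terms have expected sum at most $ne^{-ns}(2e)^w$. This is exponentially small because $\frac12\ln(2e)<0.9$.

*Codewords of weight above $w$.* Partition such a word $x$ into blocks of size $w$ and one last block of size in $[w,2w)$. Its list consists of the former blocks and all cyclic intervals of length $w$ in the last block. There are at most $n/w+2w$ of these words, and $\mathbf 1_x$ is a positive combination of their indicator vectors. So $E_x$ implies one of their error events, and the term of $x$ is zero.

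*Words $T$ of weight $w$ with $|T\cap B|>w/100$.* These form a fraction at most $2^w\varepsilon^{w/100}\le6^{-w}$ of the words of weight $w$. With empty lists, their terms sum to at most $(e/3)^w$.

*The other words $T$ of weight $w$.* Assign to the elements $i\in T\setminus B$ disjoint sets $B_i\subseteq B\setminus T$ of size $g$. List all words obtained from $T$ by replacing one such $i$ with an element of $B_i$. There are at most $gw$ of them, and they precede $T$.

The event in the term of $T$ implies $\mathbf y(T)\le0$ and $y_i<\min_{j\in B_i}y_j$ for all $i\in T\setminus B$. Bound the indicator of $\{\mathbf y(T)\le0\}$ by $e^{-(\mu-10)\mathbf y(T)}$, and use the identity
$$\mathbb E\big[e^{-(\mu-10)y_i}f(y_i)\big]=e^{-c}\,\mathbb E\big[e^{10Z}f(Z)\big].$$
By independence, the term is at most $e^{-cw}e^{50|T\cap B|}\theta^{|T\setminus B|}$. Here $\theta=\mathbb E[e^{10Z};Z<M]$, and $M$ is the minimum of $g$ independent $N(\mu,1)$ variables, independent of $Z$.

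As $c\to\infty$, we have $\sqrt{2\ln g}-\mu\to0$, so $M\to0$ in probability. By dominated convergence, $\theta\to\mathbb E[e^{10Z};Z<0]\le1/(10\sqrt{2\pi})$. Hence $\theta\le1/20$ for large $c$, and the term is at most $e^{-cw}(e^{1/2}20^{-0.99})^w\le e^{-cw}6^{-w}$. By (A.2), these terms also sum to at most $(e/3)^w$. □

### A.2 The Dominant Angle and Weight

Where $F_t(\delta)$ is finite, put $m=m(t,\delta)=te^{F_t(\delta)}/(1-\delta)$. Direct calculation gives
$$F_t(\delta)=\tfrac12\ln\big(1+\delta(1-\delta)m^2\big),\qquad\frac{\partial F_t}{\partial\delta}=\frac{m^2}2,\qquad\frac1{t^2}=\frac1{(1-\delta)^2m^2}+\frac\delta{1-\delta}.\tag{A.3}$$
Let $t^*=\sqrt{2c^*}$. Then $F_{t^*}\ge r$ on $\mathcal I$, with equality exactly at the maximizers that define $c^*$. Since $F_{t^*}-r$ is strictly convex, $\delta^*$ is unique. It is interior to $\mathcal I$, so the derivatives of $F_{t^*}$ and $r$ agree there. This gives $c^\circ=m(t^*,\delta^*)^2/2>c^*$.

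By Cramér's theorem and the contraction principle [6], $\tau$ obeys a large deviation principle with the continuous, good rate function
$$\Phi_c(t)=\min_{\rho>0}\Big\{\frac{(t\rho-\mu)^2}2+\frac{\rho^2-1}2-\ln\rho\Big\}.$$
For $t>0$, the minimizing value of $a=t\rho$ is the positive root of $(1+t^{-2})a^2-\mu a-1=0$. This root increases with $t$, and equals $\mu$ at $t=\mu$. We have $\partial\Phi/\partial t=\rho(a-\mu)$ and $\partial\Phi/\partial\mu=\mu-a$. Hence $\Phi_c$ decreases strictly on $[0,\mu]$, and $\Phi_c-\Phi_\lambda$ is non-decreasing in $t>0$.

Define $\hat t$ by $m(\hat t,\hat\delta)=\sqrt{2\lambda}$. We claim that $(\hat t,\hat\delta)$ is the unique minimizer on $[0,\infty)\times\mathcal I$ of
$$\Psi(t,\delta)=\Phi_c(t)+\big(F_t(\delta)-r(\delta)\big)_+.$$
The substitution $\rho=ue^{F_t(\delta)}$ gives
$$\Phi_\lambda(t)+F_t(\delta)=\lambda\delta+\min_{u>0}\Big\{\frac{(1-\delta)(um-\sqrt{2\lambda})^2}2+\frac{u^2-1}2-\ln u\Big\}.$$
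The minimum is nonnegative, and vanishes only if $m=\sqrt{2\lambda}$. Also, $\hat\delta$ is the unique minimizer of $\lambda\delta-r(\delta)$ on $\mathcal I$. So $(\hat t,\hat\delta)$ uniquely minimizes $\Phi_\lambda+F-r$.

By (A.3), $\hat t\ge t^*$, with equality when $c\le c^\circ$. On $t\ge t^*$ we have $\Psi=(\Phi_\lambda+F-r)+(\Phi_c-\Phi_\lambda)$. The second summand is zero if $c\ge c^\circ$, and is minimized at $t^*=\hat t$ otherwise. Finally, for $t<t^*$ we have $\Psi(t,\delta)>\Phi_c(t^*)=\Psi(t^*,\delta^*)$. This proves the claim.

Put $\hat E=\Psi(\hat t,\hat\delta)$, so that $\hat E<\Phi_c(0)=c$. We record three consequences.

First, $\mathrm{TSB}\ge\Pr(\tau\le\hat t)\min\{1,N(\hat t)\}$. Using (A.1) with $\delta$ close to $\hat\delta$, we get, with high probability,
$$\mathrm{TSB}\ge e^{-n\hat E-o(n)}.\tag{A.4}$$

Second, $\Psi$ has compact level sets, so its infimum outside any neighborhood $\mathcal V$ of $(\hat t,\hat\delta)$ exceeds $\hat E$. By (A.1) and the large deviation upper bound, there is $\eta_{\mathcal V}>0$ such that, with high probability,
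$$\Gamma_{\mathcal V}\triangleq\Pr(\tau\le0)+\sum_h\mathbb E\big[\min\{1,A_hp_h(\tau)\};\ \tau>0,\ (\tau,h/n)\notin\mathcal V\big]\le e^{-n(\hat E+\eta_{\mathcal V})}.\tag{A.5}$$

Third, $F_{\hat t}(\hat\delta)\ge r(\hat\delta)$. By continuity, for every $\nu>0$, every small enough $\mathcal V$ and all large $n$,
$$\sum_h\pi_n\binom nh\,\mathbb E\big[p_h(\tau);\ (\tau,h/n)\in\mathcal V\big]\le e^{-n(\hat E-\nu)}.\tag{A.6}$$

### A.3 Proof of Theorem 3

Fix a word $x$, and put $\tilde{\mathbf y}=\hat{\mathbf y}/\sqrt{1-V^2}$. Call $\tilde{\mathbf y}$ *$\eta$-typical* if the empirical law of the pairs $(x_i,\tilde y_i)$ is within $\eta$ of the law of $(X,Y)$ in the quadratic Wasserstein distance.

For every $\eta>0$ there is a neighborhood $\mathcal V$ such that atypicality has exponentially small probability under $P_t(\cdot\mid E_x)$, uniformly for $(t,|x|/n)\in\mathcal V$. Indeed, each of the following holds outside an exponentially unlikely event:

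- By (7), $V$ is close to $t\Delta_{|x|}$. The two constant levels of $\tilde{\mathbf y}$ given by (2) are then close to $0$ and $\sqrt{2\lambda}$.
- If $\mathbf W$ is generated by projecting and normalizing a standard Gaussian vector $\mathbf G\in\mathbb R^n$, then $\|\sqrt n\,\mathbf W-\mathbf G\|/\sqrt n$ is small.
- The empirical laws of $\mathbf G$ on $x$ and on $x^{\rm c}$ are close to $N(0,1)$. Their Wasserstein distances from it have vanishing means and are $O(n^{-1/2})$-Lipschitz in $\mathbf G$, so Gaussian concentration applies.

*Part (a).* Let $\mathcal T_{a,b}$ be the class of words with $a$ elements in $x$ and $b$ outside it. Let $M_{a,b}$ count the words $x'\in\mathcal T_{a,b}$ with $\tilde{\mathbf y}(x')\le0$. We claim that for some $\eta>0$, all large $n$, every $\eta$-typical vector and every class,
$$M_{a,b}\le e^{n(s-\eta)}\qquad\text{or}\qquad M_{a,b}\le e^{-n(\kappa+\eta)}|\mathcal T_{a,b}|.\tag{A.7}$$

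Otherwise both inequalities fail along a sequence with $n\to\infty$ and $\eta\to0$. Draw $x'$ uniformly from the $M_{a,b}$ words, draw an independent uniform coordinate $i$, and put $(X_n,Y_n,X_n')=(x_i,\tilde y_i,x_i')$. Then $\mathbb E[X_n'Y_n]\le0$. Subadditivity of entropy and the usual estimate for a type class give
$$\ln M_{a,b}\le nH(X_n'\mid X_n,Y_n),\qquad\ln|\mathcal T_{a,b}|\ge nH(X_n'\mid X_n)-2\ln(n+1).$$
Hence $H(X_n'\mid X_n,Y_n)\ge s-o(1)$ and $I(X_n';Y_n\mid X_n)\le\kappa+o(1)$. Pass to a weakly convergent subsequence. The variables $Y_n$ are uniformly integrable, mutual information is lower semicontinuous, and entropies of the binary variables are continuous. The limit is therefore feasible in (14), with value at most $\kappa$. This contradicts $\kappa<\kappa^*$ and proves (A.7).

Call a class *sparse* if the first inequality in (A.7) holds. Given $x\in\mathcal C$, each word $x'\notin\{0,x\}$ is a codeword with probability $\pi_n$. So the expected number of such codewords that lie in sparse classes and satisfy $\tilde{\mathbf y}(x')\le0$ is at most $(n+1)^2e^{-\eta n}$.

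Next, the law $P_t(\cdot\mid E_x)$, typicality and sparseness are invariant under permutations that preserve $x$. For a fixed $x'$, the probability that $\tilde{\mathbf y}$ is typical, the class of $x'$ is not sparse, and $E_{x'}$ occurs is therefore at most $e^{-n(\kappa+\eta)}$.

Let $\ell_x(t)$ be the maximum of $P_t(\bigcup_{x'\in J}E_{x'}\mid E_x)$ over all sets $J\subseteq\mathcal C\setminus\{0,x\}$ of size at most $K$. We have shown that
$$\mathbb E[\ell_x(t)\mid x\in\mathcal C]\le P_t(\text{atypical}\mid E_x)+(n+1)^2e^{-\eta n}+e^{-\eta n}.$$
This is at most $e^{-3\nu n}$ for some $\nu>0$, uniformly on a neighborhood $\mathcal V$. Shrink $\mathcal V$ so that (A.6) holds for this $\nu$. Then
$$\mathrm{TSB}-\mathrm{ITSB}_K\le\Gamma_{\mathcal V}+\sum_{x\in\mathcal C\setminus\{0\}}\mathbb E\big[p_{|x|}(\tau)\ell_x(\tau);\ (\tau,|x|/n)\in\mathcal V\big].$$
By (A.6) and Markov's inequality, the sum is at most $e^{-n(\hat E+\nu)}$ with high probability. Now (A.4) and (A.5) give (a).

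*Part (b).* As functions of the conditional law of $X'$, the objective in (14) is convex and $H(X'\mid X,Y)$ is concave. Mix a nearly optimal law with a small amount of the law assumed in (b), and then with a much smaller amount of $X'=1\{Y<0\}$. This gives
$$\mathbb E[X'Y]<0,\qquad H_2>s,\qquad H_1-H_2<\kappa,$$
where $H_1=H(X'\mid X)$ and $H_2=H(X'\mid X,Y)$. By approximation in $L^2$, we may assume that $q(u,v)=\Pr(X'=1\mid X=u,Y=v)$ is continuous and bounded away from $0$ and $1$. Choose $\zeta>0$ with $H_2-s>2\zeta$ and $H_1-H_2+3\zeta<\kappa$.

Let $\mathcal S_x$ be the set of words $x'\notin\{0,x\}$ whose empirical conditional entropy given $x$ is at most $H_1+\zeta/2$. For large $n$, $|\mathcal S_x|\le e^{n(H_1+\zeta)}$.

Let $\tilde{\mathbf y}$ be $\eta$-typical, with $\eta$ small. Draw $x'$ with independent coordinates of means $q(x_i,\tilde y_i)$. By Chebyshev's inequality, with probability at least $1/2$, the word drawn lies in $\mathcal S_x$, satisfies $\tilde{\mathbf y}(x')\le0$, and has probability at most $e^{-n(H_2-\zeta/2)}$. Consequently,
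$$\big|\{x'\in\mathcal S_x:\tilde{\mathbf y}(x')\le0\}\big|\ge e^{n(H_2-\zeta)}.\tag{A.8}$$

Mark each binary word independently with probability $\alpha=e^{-n(H_2-s-2\zeta)}$. Place the marked codewords first, with empty lists. For an unmarked codeword $x$, let $J_x$ be the set of marked codewords in $\mathcal S_x$. If this set has more than $K$ members, use the empty list.

Condition on $x\in\mathcal C$. The expected number of marked codewords in $\mathcal S_x$ is at most $e^{n(H_1-H_2+3\zeta)}$, so it is exponentially unlikely that there are more than $K$. For a typical $\tilde{\mathbf y}$, the number of marked codewords in the set (A.8) has mean at least $e^{\zeta n}/2$. Its variance is at most twice its mean, because the memberships of $x'$ and $x''$ are independent unless $x''\in\{x',x'+x\}$. So this number is zero with probability at most $4e^{-\zeta n}$.

Given $E_x$, the event in the term of $x$ requires one of four things: $x$ is marked, its list was too long, $\tilde{\mathbf y}$ is atypical, or the number just considered is zero. Each is exponentially unlikely. Thus, for some $\nu>0$, the expected term of $x$ is at most $e^{-3\nu n}p_{|x|}(t)$, uniformly on a neighborhood $\mathcal V$. Shrinking $\mathcal V$ and using (A.6) as before, we obtain
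$$\mathrm{ITSB}_K\le\Gamma_{\mathcal V}+e^{-n(\hat E+\nu)}$$
with high probability. Together with (A.4) and (A.5), this gives (b).

*Part (c).* For $c^*<c\le c^\circ$ we have $\lambda=c^\circ$ and $\hat\delta=\delta^*$, so $\kappa^*$ does not depend on $c$. Since $Y$ is not Gaussian, (A.3) gives
$$I(X;Y)<\tfrac12\ln\operatorname{Var}(Y)=F_{t^*}(\delta^*)=r(\delta^*).$$
Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\mathbb E[X'Y]=\mathbb E[XY]=0$ and $H(X'\mid X,Y)=H(\delta^*)-I(X;Y)>s$. Moreover,
$$\kappa^*\le I(X';Y\mid X)\le I(X;Y)<r(\delta^*)\le R\ln2.$$
Finally, $d\ge(\delta_0-o(1))n$ with high probability. Theorem 1(a) and part (b) then force $\kappa^*\ge\gamma\delta_0^3>0$. □
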